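# Sharp Thresholds for Detecting Approximate Rankings through an Enlarged Hodge Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences seldom follow one ranking exactly. We ask how well a ranking must describe them before it makes them easier to distinguish from fair coins. Take any known simple comparison graph with $n$ objects and $m\ge n^{1+c}$ edges, where $c>0$ is fixed and $n\to\infty$. Suppose that edges are sampled uniformly, outcomes are independent, and some unknown ranking predicts the outcomes with accuracy at least $a$. For fixed $a\in(1/2,3/4)$, the minimax number of comparisons is of order $\sqrt m$. For fixed $a>3/4$ it is at most $n^{1/2+o(1)}$, and this exponent is optimal on regular graphs. When every edge is compared equally often, possibly only once, the required signal energy jumps at the point where a ranking explains one third of that energy. Under an unknown monotone link, the fast rates hold for every fixed $a>1/2$ and every fixed positive explained fraction. The tests run in polynomial time and are valid in finite samples under a conditional fair-sign null. They project onto a space of dimension $n^{1+o(1)}$ that contains the Hodge gradient space and captures at least $2/3-o(1)$ of the energy of every ranking. For explained fractions strictly between $1/3$ and $3/8$, we construct graphs with critical energy $\sqrt n\exp\{(\log n)^{1/2+o(1)}\}$, so the subpolynomial factor cannot in general be made polylogarithmic.

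*Keywords: Pairwise ranking, Minimax testing, Hodge decomposition, Phase transition*

## 1 Introduction

Tournaments, consumer studies and evaluations of language models produce pairwise comparisons on graphs that the analyst does not choose. The underlying preferences may contain cycles, and the link between ability and winning is usually unknown. A first statistical task is to decide whether the outcomes differ from fair coin flips. We determine when an approximate ranking makes that task easier.

Write $\mu(i,j)=2\Pr(i\succ j)-1$ for the mean flow on an edge. Score models such as that of Bradley and Terry (1952) take
$$
\mu(i,j)=2F(s_i-s_j)-1 \tag{1}
$$
for a nondecreasing link with $F(x)+F(-x)=1$. HodgeRank (Jiang et al., 2011) projects the observed flow onto the gradient flows $s_i-s_j$. Luo and Liu (2026) calibrate the energy of this projection by sign randomization. Their test, SigRank, is valid on every graph without a link assumption. Its power theorem requires $m/n\to\infty$ and an exactly gradient mean with energy of order $m$. It leaves open how weak a signal can be detected, and how far the mean may depart from a ranking.

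Optimal rates are known on special designs. For an exact ranking with a common winning advantage on the complete graph, Kunisky, Spielman and Yu (2024) find the critical advantage $n^{-3/4}$, which corresponds to energy $\sqrt n$. Kunisky, Spielman, Wein and Yu (2024) treat Erdős–Rényi designs and ranked communities. Rastogi et al. (2020) obtain the model-free rate for two-sample testing on the complete graph, corresponding to energy $n\asymp\sqrt m$. Lack-of-fit tests (Makur and Singh, 2025; Singh and Davidov, 2026) put the ranking model in the null and address a different question.

Our main contribution is to locate the transition between the rates $\sqrt m$ and $n^{1/2+o(1)}$. Its location is the same on all simple graphs with $m\ge n^{1+c}$, without any expansion or regularity assumption. For independent outcomes, fixed $a$ and $\rho$, and large $n$, we prove the following.

| Design and assumption | Cost | Below the threshold | Above the threshold |
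|---|---|---|---|
| Uniformly sampled edges; a ranking has accuracy $\ge a>1/2$ | comparisons | $a<3/4$: order $\sqrt m$ | $a>3/4$: at most $n^{1/2+o(1)}$ |
| $r\ge1$ comparisons per edge; a ranking explains a fraction $\ge\rho>0$ of the energy | signal energy | $\rho<1/3$: at least order $\sqrt m$, tight if $r\ge2$ | $\rho>1/3$: at most $n^{1/2+o(1)}$ |

The part of the mean that the ranking does not explain is arbitrary. To our knowledge, neither threshold has been established before.

The method has three parts. First, we split the edges into subgraphs whose random walks have few non-negligible eigenvalues. Second, a probability integral transform within each neighborhood writes any ranking as a gradient, a flow smoothed by the walk, and a remainder bounded in terms of a uniform variable on $[-1,1]$. The first two absolute moments of that variable, $1/2$ and $1/3$, produce the two thresholds. Third, we project onto a space that nearly contains the first two terms and calibrate as Luo and Liu do.

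Several tools are borrowed. Decompositions with few large eigenvalues are due to Arora, Barak and Steurer (2015), with small-threshold versions by Steurer (2010) and Hopkins, Schramm and Trevisan (2020). Our version uses the maximal subgraphs of Komlós and Szemerédi (1996) and Tomon (2022). For independent uniform scores, our remainder is the degenerate term in the Hoeffding (1948) decomposition of the sign kernel. The lower bounds use the second-moment method (Ingster and Suslina, 2003), and the graph in Theorem 3.4 is a bilinear variant of the short-code graph of Barak et al. (2015).

Section 2 develops the test and two examples. Section 3 gives its power and the minimax thresholds. Section 4 discusses limitations. Proofs are in Supplementary Sections S1–S3.

## 2 The ordinal projection test

In plain terms, the hypotheses are as follows.

- $H_0$: Given the design and the magnitudes, the observed signs are independent and fair.
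- $H_1$: Some ranking accounts for a substantial part of the mean flow.

### 2.1 Rankings and an enlarged Hodge space

Let $G=(V,E)$ have $n\ge16$ vertices and $m\ge1$ edges, with weights $w_e>0$ and $W=\operatorname{diag}(w_e)$. Loops are excluded. Parallel edges are allowed, and $G$ need not be connected. A flow assigns a number to each oriented edge and changes sign with the orientation. Put $\omega_e=w_e/\sum_f w_f$ and
$$
\langle f,g\rangle=\sum_e\omega_ef_eg_e,\qquad \|f\|_2^2=\langle f,f\rangle,\qquad \|f\|_1=\sum_e\omega_e|f_e|.
$$
Distances and projections refer to this inner product.

A *ranking* is a bijection $\theta:V\to\{1,\dots,n\}$, with flow $\tau_\theta(i,j)=\operatorname{sgn}(\theta_i-\theta_j)$. For $\mu\neq0$ define
$$
M(\mu)=\max_\theta\langle\mu,\tau_\theta\rangle,\qquad A(\mu)=\frac{1+M(\mu)}2,\qquad R(\mu)=\frac{M(\mu)^2}{\|\mu\|_2^2}.
$$
For binary outcomes, $A(\mu)$ is the prediction accuracy of the best ranking. The quantity $R(\mu)$ is the fraction of the energy of $\mu$ explained by a multiple of one ranking flow.

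Call $\mu$ *monotone* if it agrees on parallel edges and, for some ranking $\theta$, we have $\mu(i,j)\ge\mu(i,j')$ whenever $j,j'$ are neighbors of $i$ with $\theta_j<\theta_{j'}$. Every model (1) is monotone. So is every strongly stochastically transitive model (Shah et al., 2017).

Throughout,
$$
\eta=\frac1{\log n},\qquad D_n=n\exp\{C_0\sqrt{\log n}\,\log\log n\},
$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 2.1 (Enlarged Hodge space).** *For every $(G,W)$ there is a space of flows $\mathcal H$ that contains all gradient flows, has dimension at most $D_n$, and satisfies the following.*

1. *For every ranking $\theta$ there is a flow $z$ with*
$$
\|z\|_\infty\le1,\qquad\|z\|_1\le\tfrac12,\qquad\|z\|_2^2\le\tfrac13,\qquad \operatorname{dist}(\tau_\theta-z,\mathcal H)\le3\eta .
$$
2. *For every monotone $\mu$ there is a flow $k$ with $\|k\|_\infty\le3$, $\operatorname{dist}(k,\mathcal H)\le5\eta$ and $\langle\mu,k\rangle\ge\|\mu\|_1$.*

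*The space is computed from $(G,W)$ by polynomially many elementary operations and symmetric eigendecompositions.*

Let $\Pi$ project onto $\mathcal H$. Part 1 gives $\|\Pi\tau_\theta\|_2^2\ge2/3-o(1)$, uniformly over graphs and rankings. To combine the two parts, define the *excess alignment*
$$
\Delta(\mu)=\frac1{\|\mu\|_2}\times
\begin{cases}
M(\mu),&\mu\text{ monotone},\\[2pt]
M(\mu)-\min\{\|\mu\|_2/\sqrt3,\ \|\mu\|_\infty/2\},&\text{otherwise}.
\end{cases}
$$
It is at most one.

**Corollary 2.2.** *For every $\mu\ne0$ there is a flow $k$ with $\|k\|_\infty\le3$, $\operatorname{dist}(k,\mathcal H)\le5\eta$ and $\langle\mu,k\rangle\ge\Delta(\mu)\|\mu\|_2$.*

### 2.2 Test statistics

In the *fixed design*, we observe one margin $y_e$ on every edge. Let $\Gamma$ set to zero the coordinates with leverage $\Pi_{ee}>\eta$, and define
$$
T(y)=\frac{\|\Pi\Gamma y\|_2^2}{\|y\|_2^2},\qquad T(0)=0. \tag{2}
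$$

In the *random design*, we observe $N$ independent pairs $(e_a,Y_a)$. The edge $e_a$ has the known law $\omega$, and $Y_a\in\{-1,1\}$ has conditional mean $\mu_{e_a}$. For an orthonormal basis $(\phi_l)$ of $\mathcal H$, put $\kappa(e,f)=\sum_l\phi_l(e)\phi_l(f)$ and
$$
U_N=\frac1{N(N-1)}\sum_{a\ne b}Y_aY_b\,\kappa(e_a,e_b). \tag{3}
$$

### 2.3 Exact conditional randomization validity

Multiply each observation by an independent fair sign. Let $p$ be the probability that the recomputed statistic is at least its observed value. Both $\Pi$ and $\Gamma$ depend only on $(G,W)$, and under $H_0$ the data are uniform on their sign orbit. Hence, as in Luo and Liu (2026),
$$
\Pr\nolimits_{H_0}(p\le\alpha)\le\alpha\qquad(0\le\alpha\le1).
$$
Enumeration of the orbit is unnecessary. Section S2 gives a closed-form conservative $p$-value with the same power guarantees.

### 2.4 Illustrative examples

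**Example 2.3 (A perfect ranking that the gradient projection misses).** Place $1,\dots,n$ around a circle and compare each object once with its $d=\lfloor n^{1/3}\rfloor$ nearest neighbors on either side. Let the larger label always win.

The observed flow differs from a unit circulation on only $d(d+1)/2$ edges. The sum of squares of its gradient projection is therefore at most $2d(d+1)=o(n)$. Under fair signs, that sum has mean $n-1$ and variance at most $2(n-1)$. Thus the SigRank $p$-value tends to one. By Theorem 3.1 below, the $p$-value of (2) tends to zero.

**Example 2.4 (The part of a ranking that no small space captures).** Let $G$ be simple with equal weights, and rank the objects by independent uniform variables $X_i\in(0,1)$. Let $\psi$ have period one, with $\psi(x)=1-2x$ on $(0,1)$. Then
$$
\tau(i,j)=2(X_i-X_j)+z(i,j),\qquad z(i,j)=\psi(X_i-X_j).
$$
Since $\mathbb E|X_i-X_j|=1/3$ and $\Pr(|X_i-X_j|<1/2)=3/4$,
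$$
\mathbb Ez_e^2=\mathbb Ez_e\tau_e=\tfrac13,\qquad \mathbb E\,\tau_e\operatorname{sgn}z_e=\tfrac12. \tag{4}
$$
Given either endpoint's score, $z_e$ is uniform on $(-1,1)$, so distinct coordinates of $z$ are uncorrelated. Enlarging any fixed $D$-dimensional space by the gradients shows that its expected squared distance from $\tau$ is at least $\{1-(D+n)/m\}/3$. When $m/n\to\infty$, no space of dimension $o(m)$ improves the fraction $2/3$.

## 3 Statistical properties

### 3.1 Power

We bound $\mathbb Ep$. At level $\alpha$, the Type-II error is at most $\mathbb Ep/\alpha$.

**Theorem 3.1 (Power on arbitrary weighted graphs).** *Suppose $\Delta(\mu)\ge\Delta>0$ and $\eta\le\Delta^2/100$. There is a universal $C$ such that the following hold.*

1. *In the random design with $N\ge2$, writing $s=N\Delta^2\|\mu\|_2^2$,*
$$
\mathbb Ep\le C\left(\frac1s+\frac{D_n}{s^2}\right).
$$
2. *In the fixed design, let the $y_e$ be independent with means $\mu_e$ and variances at most $1/w_e$. Suppose $1/\sum_e\omega_e^2\ge D_n/\eta^5$. Writing $S=\sum_ew_e\mu_e^2$,*
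$$
\mathbb Ep\le \frac C{\Delta^4}\left(\eta^2+\frac1S+\frac{D_n}{S^2}\right).
$$

For equal weights, the design condition in part 2 holds for large $n$ whenever $m\ge n^{1+c}$.

### 3.2 Minimax thresholds

Now let $G$ be simple, with equal weights and degrees $d_i$. Outcomes are independent signs with means $\mu_e\in[-1,1]$. A test *separates* a class of means if its Type-I error at $\mu=0$ plus its largest Type-II error over the class is at most $1/3$. No computational restriction is imposed.

In the random design, let $N^*(a)$ be the least $N$ for which some test separates $\{\mu:A(\mu)\ge a\}$.

**Theorem 3.2 (The threshold $3/4$).** *Fix $c>0$ and $a\in(1/2,1]$. There are $c_a,C_a>0$ such that, for all sufficiently large $n$ and every simple graph with $m\ge n^{1+c}$:*

1. *If $a<3/4$, then $c_a\sqrt m\le N^*(a)\le C_a\sqrt m$.*
2. *If $a>3/4$, then $m\big/\sqrt{\sum_id_i^2}\le N^*(a)\le C_a\sqrt{D_n}$.*
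3. *If the class is restricted to monotone means, the bounds in part 2 hold for every $a\in(1/2,1]$.*

In the fixed design, compare each edge $r\ge1$ times, let $y_e$ be the average outcome, and set $w_e=r$. The signal energy is $S(\mu)=r\sum_e\mu_e^2$. Let $S^*(\rho)$ be the infimum of those $s>0$ for which some test separates $\{\mu:R(\mu)\ge\rho,\ S(\mu)\ge s\}$.

**Theorem 3.3 (The threshold $1/3$).** *Fix $c>0$ and $\rho\in(0,1]$. There are $c_\rho,C_\rho>0$ such that, for all sufficiently large $n$, every $r\ge1$ and every simple graph with $m\ge n^{1+c}$:*

1. *If $\rho<1/3$, then $S^*(\rho)\ge c_\rho\sqrt m$. If also $r\ge2$, then $S^*(\rho)\le C_\rho\sqrt m$.*
2. *If $\rho>1/3$, then $m\big/\sqrt{\sum_id_i^2}\le S^*(\rho)\le C_\rho\sqrt{D_n}$.*
3. *If the class is restricted to monotone means, the bounds in part 2 hold for every $\rho\in(0,1]$.*

On a regular graph $m/\sqrt{\sum_id_i^2}=\sqrt n/2$, so parts 2 and 3 of both theorems determine the exponent. Their upper bounds are attained by (2) and (3), which use neither $a$, $\rho$ nor the link. Below the thresholds, the ranking cannot reduce the cost below order $\sqrt m$, the rate for an unstructured $m$-dimensional mean.

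### 3.3 The subpolynomial factor

**Theorem 3.4.** *There are a universal $c_1>0$ and regular simple graphs with $n\to\infty$ and $m\ge n^{6/5}$ such that, for each $\rho<3/8$, all large $n$ in the sequence and every $r\ge1$,*
$$
S^*(\rho)\ge\sqrt n\,\exp\{c_1\sqrt{\log n}\}.
$$
*Consequently, on these graphs, $S^*(\rho)=\sqrt n\exp\{(\log n)^{1/2+o(1)}\}$ for $1/3<\rho<3/8$.*

## 4 Discussion

Conditional sign calibration allows any projection fixed by the design. Enlarging the gradient space to dimension $n^{1+o(1)}$ gives power against every approximate ranking above the two thresholds, and no test achieves the same rate below them. Rejection remains evidence against fair signs. It does not by itself certify a value of $A(\mu)$ or $R(\mu)$.

The guarantees are asymptotic, the constants are not tuned for practice, and we report no numerical study. We do not settle the endpoints $a=3/4$ and $\rho=1/3$, graphs with $n^{1+o(1)}$ edges, or the exact rate below $1/3$ when $r=1$. The subpolynomial factor may be smaller for $\rho\ge3/8$, for monotone means, or in the random design.

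## Supplementary material

### S1 Proofs for Section 2

Set
$$
\varepsilon=\frac{\log\log n}{\sqrt{\log n}}\in(0,1),\qquad t=\lceil3\varepsilon^{-1}\log\log(2n)\rceil,\qquad L=1+\lfloor\log_2n\rfloor,\qquad\delta=\frac\eta L.
$$
For a nonempty edge set $F$ with endpoint set $U$, draw an edge of $F$ with probability proportional to its weight and orient it by a fair coin. Call the result $(I,J)$. This pair is exchangeable. Let $\nu$ be the law of $I$ and put $Pf(i)=\mathbb E\{f(J)\mid I=i\}$. The operator $P$ is a self-adjoint contraction on $L^2(\nu)$.

**Lemma S1.1 (Decomposition).** *In polynomial time, $E$ can be partitioned into a set $F_0$ with $\omega(F_0)\le\eta^2$ and pieces $F_1,F_2,\dots$ such that*
$$
\sum_{l\ge1}|U_l|\le n^{1+\varepsilon}\eta^{-2},\qquad \operatorname{tr}P_l^{2t}\le e^{9/\varepsilon}\quad(l\ge1).
$$

*Proof.* While the unassigned edges have $\omega$-mass greater than $\eta^2$, we extract a piece. For nonempty $U\subseteq V$, let $\omega[U]$ be the mass of the unassigned edges inside $U$, and put $\Psi(U)=\omega[U]/|U|^{1+\varepsilon}$. Start with $U=V$ and repeat two moves.

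(a) If deleting a vertex increases $\Psi$, delete it. When no such deletion exists, each vertex meets edges of mass at least $\omega[U]/|U|$ inside $U$. The walk on the unassigned edges inside $U$ then has
$$
\nu(i)\ge\frac1{2|U|}\qquad(i\in U). \tag{5}
$$

(b) When (a) is unavailable, compute $f_s=P^s\{\mathbf 1_x/\nu(x)\}$ for each $x\in U$ and $0\le s\le t$. If a nonempty level set $U'=\{f_s+f_{s+1}>a\}$ with $s<t$ has $\Psi(U')>\Psi(U)$, replace $U$ by $U'$.

Each move shrinks $U$ and examines polynomially many sets. When neither applies, the unassigned edges inside $U$ form the next piece. Since
$$
\omega[U]/|U|\ge\Psi(U)\ge\Psi(V)>\eta^2n^{-1-\varepsilon},
$$
summing over pieces gives the first bound.

For the trace bound, note that (5) and termination imply, for every level set in (b),
$$
\Pr(I,J\in U')\le(|U'|/|U|)^{1+\varepsilon}\le\{2\nu(U')\}^{1+\varepsilon}.
$$
Fix $x$ and $s<t$. Put $\varphi=f_s+f_{s+1}$, so that $\mathbb E_\nu\varphi=2$ and $B:=\mathbb E_\nu\varphi^2\ge4$. With $v(a)=\nu(\varphi>a)\le2/a$,
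$$
\mathbb E\varphi(I)\varphi(J)\le2\iint_{0<a<b}\min\{v(b),(2v(a))^{1+\varepsilon}\}\,da\,db .
$$
Let $\beta=(4/B)^{\varepsilon/3}\le1$ and $a_0=\beta B/2$. We use $\int v=2$ and $\int 2b\,v(b)\,db=B$. The region $a<\beta b$ contributes at most $\beta B$. The region $a<a_0$ contributes at most $4a_0=2\beta B$. Elsewhere $a\ge a_0$ and $b\le a/\beta$, so the contribution is at most
$$
2\int_0^\infty\frac a\beta\,2v(a)\Big(\frac4{a_0}\Big)^{\varepsilon}da
=\frac{2B}\beta\Big(\frac2\beta\Big)^\varepsilon\beta^3\le4\beta B .
$$
Thus $\mathbb E\varphi(I)\varphi(J)\le7\cdot4^{\varepsilon/3}B^{1-\varepsilon/3}$.

Write $b_s=\mathbb E_\nu f_s^2$. Contraction gives $B\le4b_s$, and nonnegativity gives
$$
\mathbb E\varphi(I)\varphi(J)\ge2\,\mathbb Ef_{s+1}(I)f_s(J)=2b_{s+1}.
$$
Hence $b_{s+1}\le14\,b_s^{1-\varepsilon/3}$. By (5), $b_0\le2n$, so
$$
\log b_t\le(1-\varepsilon/3)^t\log(2n)+3\varepsilon^{-1}\log14\le9/\varepsilon .
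$$
Finally, $\operatorname{tr}P^{2t}$ is the $\nu$-average of $b_t$ over $x$. ∎

**Construction of $\mathcal H$.** On each piece, let $\mathcal L$ be the span of the eigenfunctions of $P$ whose eigenvalues have modulus at least $\delta$. It contains the constants, and $\dim\mathcal L\le\delta^{-2t}e^{9/\varepsilon}$. Consider the flows that vanish outside the piece and on it equal
$$
g(i)f(j)-g(j)f(i),\qquad g\in\mathcal L,\quad f\in\mathbb R^U. \tag{6}
$$
Let $\mathcal H$ be spanned by these flows, over all pieces, together with the gradient flows of $G$. Taking $g=1$ shows that $\mathcal H$ contains every gradient restricted to a piece. Since $t=O(\sqrt{\log n})$ and $\log(1/\delta)=O(\log\log n)$,
$$
\dim\mathcal H\le n+n^{1+\varepsilon}\eta^{-2}\delta^{-2t}e^{9/\varepsilon}\le D_n .
$$

Given a ranking $\theta$, define on each piece the mid-rank of $j$ among the neighbors of $i$:
$$
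q(i,j)=\Pr(\theta_J<\theta_j\mid I=i)+\tfrac12\Pr(J=j\mid I=i).
$$
Let $\tilde q$ be the flow equal to $q(i,j)-q(j,i)$ on each piece and to zero on $F_0$.

**Lemma S1.2.** *For every ranking, $\operatorname{dist}(\tilde q,\mathcal H)\le2\eta$.*

*Proof.* On one piece, $q(i,j)=Ph_j(i)$, where $h_j$ is the average of the indicators of $\{\theta<\theta_j\}$ and $\{\theta\le\theta_j\}$. Write $P=P'+P''$, where $P'$ has range in $\mathcal L$ and $\|P''\|\le\delta$. Expanding $P'h_j$ in a basis of $\mathcal L$ shows that $P'h_j(i)-P'h_i(j)$ is a sum of flows (6).

We bound the remainder by the Rademacher–Menshov argument. Every initial segment of the ranking is a disjoint union of at most $L$ dyadic intervals of ranks. There are $L$ possible lengths, and intervals of equal length are disjoint. By Cauchy–Schwarz,
$$
\mathbb E\{P''h_J(I)\}^2\le\mathbb E\max_j\{P''h_j(I)\}^2
\le L\sum_{Z\text{ dyadic}}\|P''\mathbf 1_Z\|_{L^2(\nu)}^2\le L^2\delta^2=\eta^2 .
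$$
The root mean square error in $\tilde q$ is therefore at most $2\eta$ on each piece. The pieces are disjoint and their masses sum to at most one. ∎

**Proof of Theorem 2.1, part 1.** Work on one piece and put $u(i)=\Pr(\theta_J<\theta_i\mid I=i)$. Given $(I,J)=(i,j)$, draw $\Xi$ uniformly between
$$
\Pr(\theta_J<\theta_j\mid I=i)\quad\text{and}\quad\Pr(\theta_J\le\theta_j\mid I=i).
$$
Given $I$ alone, $\Xi$ is uniform on $(0,1)$. Also $\mathbb E(\Xi\mid I,J)=q(I,J)$ and, because $J\neq I$, we have $\tau_\theta(I,J)=\operatorname{sgn}\{u(I)-\Xi\}$ almost surely. Set
$$
\zeta=\operatorname{sgn}\{u(I)-\Xi\}-2\{u(I)-\Xi\}.
$$
As $\Xi$ runs through $(0,u)$ and then $(u,1)$, the variable $\zeta$ runs with slope two through $(1-2u,1)$ and then $(-1,1-2u)$. So $\zeta$ is uniform on $(-1,1)$, whatever the value of $u(I)$.

Let $z_0(I,J)=\mathbb E(\zeta\mid I,J)$. Then $\tau_\theta(i,j)=2u(i)-2q(i,j)+z_0(i,j)$. Antisymmetrizing gives
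$$
\tau_\theta(i,j)=u(i)-u(j)-\tilde q(i,j)+z(i,j),\qquad z(i,j)=\tfrac12\{z_0(i,j)-z_0(j,i)\}.
$$
Jensen's inequality and exchangeability give $|z|\le1$, $\mathbb E|z|\le1/2$ and $\mathbb Ez^2\le1/3$ on the piece.

Set $z=0$ on $F_0$. Then $\tau_\theta-z$ is the sum of a member of $\mathcal H$, the flow $-\tilde q$, and the restriction of $\tau_\theta$ to $F_0$. The last has norm at most $\eta$, and Lemma S1.2 completes the proof. ∎

**Proof of Theorem 2.1, part 2.** Use a ranking for which $\mu$ is monotone. On one piece, put $\bar\mu(i)=\mathbb E\{\mu(I,J)\mid I=i\}$, and let $J'$ be a conditionally independent copy of $J$ given $I$. Symmetry in $J,J'$ and monotonicity give
$$
\begin{aligned}
\mathbb E\,\mu(I,J)\{1-2q(I,J)\}&=\mathbb E\,\mu(I,J)\operatorname{sgn}(\theta_{J'}-\theta_J)\\
&=\tfrac12\mathbb E|\mu(I,J)-\mu(I,J')|\ \ge\ \tfrac12\mathbb E|\mu(I,J)-\bar\mu(I)|.
\end{aligned}
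$$
Hence $k_0(i,j)=\operatorname{sgn}\bar\mu(i)+2\{1-2q(i,j)\}$ satisfies $|k_0|\le3$ and
$$
\mathbb E\mu k_0\ge\mathbb E|\bar\mu|+\mathbb E|\mu-\bar\mu|\ge\mathbb E|\mu|.
$$
Its antisymmetrization $k(i,j)=\frac12\{k_0(i,j)-k_0(j,i)\}$ has the same inner product with $\mu$ and equals a gradient minus $2\tilde q$. Set $k=\operatorname{sgn}\mu$ on $F_0$. Then $\langle\mu,k\rangle\ge\|\mu\|_1$ and $\operatorname{dist}(k,\mathcal H)\le4\eta+\eta$. ∎

**Proof of Corollary 2.2.** For monotone $\mu$, use part 2 and $\|\mu\|_1\ge M(\mu)$. Otherwise take $k=\tau_\theta-z$ for a maximizing $\theta$, and use $\langle\mu,z\rangle\le\min\{\|\mu\|_2\|z\|_2,\|\mu\|_\infty\|z\|_1\}$. ∎

### S2 Proofs of the upper bounds

Let $Q=x^\top Kx$, where $K$ is symmetric with zero diagonal. Under sign randomization, $Q$ has mean zero and variance $v=2\sum_{e,f}K_{ef}^2x_e^2x_f^2$. Put $\bar p=\min(1,v/Q^2)$ if $Q>0$, and $\bar p=1$ otherwise. Chebyshev's inequality gives $p\le\bar p$, so $\bar p$ is a valid $p$-value. If $\mathbb EQ>0$, splitting on the event $Q>\mathbb EQ/2$ gives
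$$
\mathbb Ep\le\mathbb E\bar p\le\frac{4(\operatorname{Var}Q+\mathbb Ev)}{(\mathbb EQ)^2}. \tag{7}
$$

**Proof of Theorem 3.1.** Take $k$ from Corollary 2.2. For every flow $f$,
$$
\langle f,k\rangle=\langle\Pi f,k\rangle+\langle f,k-\Pi k\rangle\le3\|\Pi f\|_2+5\eta\|f\|_2. \tag{8}
$$

*Part 1.* By (8), $b:=\|\Pi\mu\|_2^2\ge\Delta^2\|\mu\|_2^2/12$. The statistic $U_N$ has mean $b$. The conditional mean of its kernel given one observation is $Y(\Pi\mu)_e$, with second moment $b$. The kernel itself has second moment $D=\dim\mathcal H$. Therefore
$$
\operatorname{Var}U_N\le\frac{4b}N+\frac{2D}{N(N-1)},\qquad \mathbb Ev=\frac{2D}{N(N-1)}.
$$
Now (7) gives the claim in the form
$$
\mathbb E\bar p\le\frac{16}{Nb}+\frac{32D}{(Nb)^2}. \tag{9}
$$

*Part 2.* The leverages sum to at most $D_n$, so $\Gamma$ removes at most $D_n/\eta$ edges. By Cauchy–Schwarz their $\omega$-mass is at most $\eta^2$. Thus $\langle\Gamma\mu,k\rangle\ge(\Delta-3\eta)\|\mu\|_2$, and (8) yields
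$$
\|\Pi\Gamma\mu\|_2\ge(\Delta-8\eta)\|\mu\|_2/3 .
$$
Let $x=W^{1/2}y$, $u=W^{1/2}\mu$, $H=\Gamma W^{1/2}\Pi W^{-1/2}\Gamma$ and $K=H-\operatorname{diag}H$. On each sign orbit, $T(y)$ is an increasing affine function of $Q=x^\top Kx$.

The matrix $H$ is a positive semidefinite contraction with diagonal entries at most $\eta$ and trace at most $D_n$. Hence $\|K\|_{\rm op}\le1$, $\|K\|_F^2\le D_n$ and $|K_{ef}|\le\eta$. Since $u^\top u=S$ and $\eta\le\Delta^2/100$,
$$
\mathbb EQ=u^\top Ku\ge\{(\Delta-8\eta)^2/9-\eta\}S\ge\Delta^2S/12.
$$
The linear and quadratic noise terms in $Q$ are uncorrelated, so
$$
\operatorname{Var}Q\le4u^\top K^2u+2\|K\|_F^2\le4S+2D_n. \tag{10}
$$
Each row of $K$ has Euclidean norm at most one, so
$$
\mathbb Ev\le2\sum_{e,f}K_{ef}^2(u_e^2+1)(u_f^2+1)\le2\eta^2S^2+4S+2D_n .
$$
Substitute these bounds in (7). ∎

**Upper bounds in Theorems 3.2 and 3.3.** Reject when $\bar p\le1/6$. This test separates a class if $\mathbb E\bar p\le1/36$ throughout it.

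If $A(\mu)\ge a$, then $2a-1\le\|\mu\|_2\le\|\mu\|_\infty\le1$. For $a>3/4$ it follows that $\Delta(\mu)\ge2a-3/2$, and for monotone $\mu$ that $\Delta(\mu)\ge2a-1$. If $R(\mu)\ge\rho$, then $\Delta(\mu)\ge\sqrt\rho-1/\sqrt3$, and $\Delta(\mu)\ge\sqrt\rho$ for monotone $\mu$. Theorem 3.1 now gives the upper bounds in parts 2 and 3.

For part 1 of Theorem 3.2, replace $\mathcal H$ by the space of all flows and apply (9) with $D=m$ and $b\ge(2a-1)^2$.

For part 1 of Theorem 3.3, use $Q=\sum_e(ry_e^2-1)$. As a quadratic form in the individual outcomes, it has zero diagonal, operator norm at most one and squared Frobenius norm at most $m$. Its mean is $(1-1/r)S\ge S/2$, and the calculation in (10) bounds its variance by $4S+2m$. By Chebyshev's inequality, rejecting when $Q>4\sqrt m$ separates $\{S\ge C\sqrt m\}$ for large $C$. ∎

### S3 Proofs of the lower bounds

For a random flow $s$ and an independent copy $s'$, put
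$$
\mathcal M(\lambda)=\mathbb E\exp\Big(\lambda\sum_es_es_e'\Big).
$$

**Lemma S3.1.** *Suppose $\mathcal M(\lambda)\le2$. In the fixed design take $\mu=\sqrt{\lambda/r}\,s$. In the random design take $\mu=s$ and $N\le\lambda m$. If $\|\mu\|_\infty\le1$ always, then no test separates a class containing $\mu$ with probability at least $0.9$.*

*Proof.* Under the null, the inner product of the likelihood ratios at $\mu$ and $\mu'$ is $\prod_e(1+\mu_e\mu'_e)^r$ in the fixed design and $(1+\langle\mu,\mu'\rangle)^N$ in the random design. By $1+x\le e^x$ and Jensen's inequality, the mixture likelihood ratio has second moment at most two. The mixture is thus within total variation $1/2$ of the null. The sum of the two errors is at least $1-1/2-0.1>1/3$. ∎

**Lower bounds in parts 2 and 3 of Theorems 3.2 and 3.3.** Let $s$ be the flow of the ranking by independent uniform variables $X_i$. It is monotone, with $A(s)=R(s)=1$. The sum $\sum_es_es'_e$ has mean zero and changes by at most $2d_i$ when $(X_i,X_i')$ changes. The bounded differences inequality gives $\mathcal M(\lambda)\le\exp(\lambda^2\sum_id_i^2/2)$. Apply Lemma S3.1 with $\lambda=(\sum_id_i^2)^{-1/2}$, noting that $S=\lambda m$ in the fixed design. ∎

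**Lemma S3.2.** *Let $\phi$ be an odd real trigonometric polynomial of period one, and let $s(i,j)=\phi(X_i-X_j)$ for independent uniform $X_i\in(0,1)$. There is $c_\phi>0$ such that $\mathcal M(c_\phi/\sqrt m)\le2$ on every simple graph.*

*Proof.* Put $Z_i=(X_i,X_i')$. The product $s(i,j)s'(i,j)$ is a finite linear combination of terms $\cos\{2\pi a\cdot(Z_i-Z_j)\}$ with $a\in\mathbb Z^2\setminus\{0\}$. It therefore equals $\Phi_i^\top\Lambda\Phi_j$, where $\Lambda$ is a fixed diagonal matrix and the $\Phi_i=\Phi(Z_i)$ are independent centered vectors of sines and cosines. Their Euclidean norms are bounded by a constant $b$.

A uniformly random bipartition of $V$ cuts each edge with probability $1/2$. By Jensen's inequality,
$$
\mathcal M(\lambda)\le\max_{V'\subseteq V}\mathbb E\exp\Big(2\lambda\sum_{ij\in E,\ i\in V',\ j\notin V'}\Phi_i^\top\Lambda\Phi_j\Big).
$$
Hoeffding's lemma gives $\mathbb Ee^{x^\top\Phi_i}\le\mathbb Ee^{b\,x^\top g_i}$ for a standard Gaussian vector $g_i$. Apply this conditionally to one side of the partition and then to the other. The expectation is at most $\mathbb E\exp(g^\top Hg')$, where $g,g'$ are independent standard Gaussian vectors and
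$$
\|H\|_F^2\le4\lambda^2b^4\|\Lambda\|_F^2\,m.
$$
Choose $c_\phi$ so that this is at most $1/2$. Then
$$
\mathbb E\exp(g^\top Hg')=\det(\mathrm{Id}-H^\top H)^{-1/2}\le e^{\|H\|_F^2}\le2. \qquad∎
$$

**Lower bounds in part 1 of Theorems 3.2 and 3.3.** Let $\tau$ be the flow of the ranking by the $X_i$, and take $s$ as in Lemma S3.2 with $|\phi|\le1$. Terms on disjoint edges are independent, so $\langle s,\tau\rangle$ and $\|s\|_2^2$ have variance at most $\sum_id_i^2/m^2\le2n/m\to0$.

The Fejér means of an odd function bounded by one are odd trigonometric polynomials bounded by one, and they converge to it in $L^2$.

For $a<3/4$, choose $\phi$ to be a Fejér mean of $\operatorname{sgn}\psi$ with $\mathbb Es_e\tau_e>2a-1$. This is possible by (4). Then $A(s)\ge a$ with probability tending to one.

For $\rho<1/3$, choose $\phi$ to be a Fejér mean of $\psi$ with $\mathbb Es_e\tau_e>(\rho\,\mathbb Es_e^2)^{1/2}$, again by (4). With probability tending to one, $R(s)\ge\rho$ and $\sum_es_e^2\ge m\,\mathbb Es_e^2/2$.

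In both cases $\phi$ is independent of the graph. Lemmas S3.1 and S3.2 with $\lambda=c_\phi/\sqrt m$ give the bounds. ∎

**Proof of Theorem 3.4.**

*The graph.* For $k\ge2$ put $B=2^{k^2}$ and $q=2^k-1$. A base graph has $B$ vertices for each matrix in $\mathbb F_2^{k\times k}$, so it has $h=B^2$ vertices. Write $\mathbf A_i$ for the matrix of vertex $i$. Join $i$ and $j$ when $\mathbf A_i-\mathbf A_j=xy^\top$ for nonzero $x,y\in\mathbb F_2^k$, and label the edge by this unique pair $(x,y)$. The degree is $Bq^2$, and there are $m_0=hBq^2/2$ edges.

Let $G$ consist of $K=hq$ disjoint copies. Then $n=B^4q\le B^5$, so $m\ge nB\ge n^{6/5}$. Also $K=\sqrt{nq}$ and $k\ge\sqrt{(\log_2n)/5}$.

*The prior.* Use independent randomness on each copy. Draw $\alpha,\beta\in\mathbb F_2^k$, a bit $b_0$, and variables $X_i\in(-1,1)$, all independent and uniform. Give vertex $i$ the type $b_i=\alpha^\top\mathbf A_i\beta+b_0\in\{0,1\}$, and let $\tau$ be the flow of the ranking by $X_i+b_i\operatorname{sgn}X_i$.

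Each $b_i$ is uniform and independent of $(\alpha,\beta)$. Along an edge labeled $(x,y)$, the type changes by $(\alpha^\top x)(\beta^\top y)$, which equals one with probability $1/4$. For labels $(x,y)$ and $(x',y')$ with $x\ne x'$ and $y\ne y'$, the two changes are independent.

For equal types, $\tau(i,j)=\operatorname{sgn}(X_i-X_j)$. If $b_i=1$ and $b_j=0$, then $\tau(i,j)=\operatorname{sgn}X_i$. Hence
$$
g_i:=\mathbb E\{\tau(i,j)\mid b_i,X_i\}=\tfrac34X_i+\tfrac14b_i\operatorname{sgn}X_i,\qquad\mathbb Eg_i^2=\tfrac5{16}.
$$
Define $s(i,j)=\tau(i,j)-g_i+g_j$. Then $|s|\le3$, and $s(i,j)$ has mean zero given $(b_i,X_i)$, and also given $(b_j,X_j)$. Consequently
$$
\mathbb Es_e^2=\mathbb Es_e\tau_e=1-2\cdot\tfrac5{16}=\tfrac38. \tag{11}
$$

*Covariances.* The flow $s$ is odd in $X$, so it has mean zero given all the types. Its values on disjoint edges are conditionally independent and hence uncorrelated.

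Now take edges $ij$ and $ij'$ whose labels differ in both coordinates. Their values are independent and centered given $(b_i,X_i)$, so they too are uncorrelated.

Each edge is therefore correlated with at most $4qB$ edges, itself included. On one copy, $Z=\sum_es_es'_e$ satisfies $\mathbb EZ=0$, $|Z|\le9m_0$ and
$$
\mathbb EZ^2=\sum_{e,f}(\mathbb Es_es_f)^2\le4qBm_0=\frac{8m_0^2}{K}.
$$

*Conclusion.* Take $\lambda=1/(9m_0)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathcal M(\lambda)\le(1+\lambda^2\mathbb EZ^2)^K\le e^{8/81}<2.
$$
The mean $\mu=\sqrt{\lambda/r}\,s$ is bounded by one. By (11) and Chebyshev's inequality over the $K$ copies, $R(\mu)\ge\rho$ and $S(\mu)\ge K/25$ with probability tending to one. Lemma S3.1 gives
$$
S^*(\rho)\ge\sqrt{nq}/25\ge\sqrt n\exp\{c_1\sqrt{\log n}\}
$$
for large $k$. The last assertion of the theorem follows from Theorem 3.3. ∎

## References

Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *Journal of the ACM* 62.

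Barak, B., Gopalan, P., Håstad, J., Meka, R., Raghavendra, P. and Steurer, D. (2015). Making the long code shorter. *SIAM Journal on Computing* 44. arXiv:1111.0405.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. *Biometrika* 39, 324–345.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Hopkins, S. B., Schramm, T. and Trevisan, L. (2020). Subexponential LPs approximate Max-Cut. *FOCS*. arXiv:1911.10304.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Mathematical Programming* 127, 203–244.

Komlós, J. and Szemerédi, E. (1996). Topological cliques in graphs II. *Combinatorics, Probability and Computing* 5, 79–90.

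Kunisky, D., Spielman, D. A., Wein, A. S. and Yu, X. (2024). Statistical inference of a ranked community in a directed graph. arXiv:2411.19885.

Kunisky, D., Spielman, D. A. and Yu, X. (2024). Inference of rankings planted in random tournaments. arXiv:2407.16597.

Luo, H. and Liu, Y. (2026). Likelihood-free significant rankability test through Hodge projection. arXiv:2611.35353.

Makur, A. and Singh, J. (2025). Minimax hypothesis testing for the Bradley–Terry–Luce model. *IEEE Transactions on Information Theory*. arXiv:2410.08360.

Rastogi, C., Balakrishnan, S., Shah, N. B. and Singh, A. (2020). Two-sample testing on ranked preference data and the role of modeling assumptions. arXiv:2006.11909.

Shah, N. B., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. J. (2017). Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Transactions on Information Theory* 63. arXiv:1510.05610.

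Singh, R. and Davidov, O. (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.

Steurer, D. (2010). Subexponential algorithms for d-to-1 two-prover games and for certifying almost perfect expansion. Manuscript.

Tomon, I. (2022). Robust (rainbow) subdivisions and simplicial cycles. arXiv:2201.12309.
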